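# The worst-case growth rate of equilibrium portfolios under beliefs-dependent power utilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how badly the equilibrium portfolio can perform in the regime-switching model of Chen, Guan and Liang, where the investor averages certainty equivalents conditional on the terminal regime. The finite Markov chain is arbitrary, each regime carries a power utility with one of two risk aversions $\alpha<\beta$ (both different from 1), and interest rates and Sharpe ratios lie in given intervals. Exactly one continuous strategy proportional to wealth is an equilibrium. We find the exact exponential rate of its worst-case value, by a lower bound that is uniform in the chain and a matching family of horizon-dependent markets. With a constant interest rate and Sharpe ratios allowed down to zero, the equilibrium is always worth at least the bond if $\beta\le2\alpha$, and can be exponentially worse if $\beta>2\alpha$. It can be exponentially worse even in a Black–Scholes market in which only risk aversion switches; for $\alpha=2$ the threshold is $\beta\approx4.41$. In that market we also obtain the exact worst-case rate of the gain from commitment.

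**Key words.** Portfolio selection, Beliefs-dependent utilities, Regime-switching, Equilibrium strategy, Welfare loss

**MSC codes.** 93E20, 91G10, 60J27

## 1. Introduction

In the problem of Merton (1969), risk aversion is a known constant. Gordon and St-Amour (2000) let it switch between bull and bear markets. Since different utility functions have no common scale, Desmettre and Steffensen (2023) proposed averaging certainty equivalents. Chen, Guan and Liang (2025), hereafter CGL, combined these ideas in the objective

$$
\mathbb E\Big[(u^{\epsilon_T})^{-1}\big(\mathbb E[u^{\epsilon_T}(X_T)\mid\mathcal F_t,\epsilon_T]\big)\,\Big|\,\epsilon_t\Big],\tag{1.1}
$$

where $\epsilon$ is an observable Markov chain. The objective is time-inconsistent, so they seek an equilibrium in the sense of Strotz (1955) and Ekeland and Lazrak (2006). For two regimes and power utilities, they obtain a strategy that lies between the two Merton fractions.

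Related work concerns the existence, uniqueness and shape of equilibria. Liang, Wang and Xia (2025) characterize them by an integral equation when risk aversion is a static random variable. Cheng et al. (2025) solve that equation and compare its solutions when there are several. De Gennaro Aquino et al. (2025) let a diffusion drive risk aversion. In other models, sophisticated agents can suffer large losses (O'Donoghue and Rabin, 1999) and can prefer not to be informed (Carrillo and Mariotti, 2000). To our knowledge, the worst-case value of (1.1) at equilibrium has not been determined.

For power utilities with two levels of risk aversion, this paper makes the following contributions.

(1) Over a horizon $\tau$, the proportional equilibrium is worth at least $\frac12\exp(\gamma\tau-O(\sqrt\tau))$ times initial wealth compounded at the lowest interest rate. The rate $\gamma$ is explicit, and the bound does not depend on the generator or the number of regimes.

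(2) The rate cannot be improved. For every $\tau\ge1$ we construct a market, with many regimes, in which this ratio is at most a constant times $e^{\gamma\tau}$.

(3) In a Black–Scholes market, $\gamma$ is always below the rate guaranteed to an investor who never observes the regime, and it may be negative. There we also find the exact worst-case rate at which commitment improves on the equilibrium.

(4) If $\beta>2\alpha>2$, exponential losses relative to the bond already occur with two regimes and horizon-dependent parameters, and in one fixed market with three regimes.

Section 2 sets up the model and Section 3 identifies the equilibrium. Section 4 proves the main theorem. Section 5 treats two and three regimes, Section 6 gives numerical examples, and Section 7 concludes.

## 2. Financial model and problem formulation

### 2.1. The financial model

Let $\epsilon$ be a Markov chain on $S=\{1,\dots,N\}$ with generator $Q=(q_{il})$, and let $W$ be an independent Brownian motion. In regime $i$ the bond pays $r_i$, and the stock has drift $\mu_i$ and volatility $\sigma_i>0$. Write

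$$
\theta_i=(\mu_i-r_i)/\sigma_i,\qquad \kappa_i=\theta_i^2/2,\qquad p_{ij}(\tau)=(e^{\tau Q})_{ij}.
$$

The utility of regime $j$ is $u^j(x)=x^{1-\alpha_j}/(1-\alpha_j)$.

Fix $0<\alpha<\beta$, both different from 1, and put $D=\beta-\alpha$. Fix also $r\in\mathbb R$, $\rho\ge0$ and $0\le m\le M$ with $M>0$.

**Definition 2.1.** The class $\mathcal M$ consists of all such markets, with any $N$ and $Q$, in which

$$
\alpha_i\in\{\alpha,\beta\},\qquad r\le r_i\le r+\rho,\qquad m\le\kappa_i\le M\qquad(i\in S).
$$

Regimes in $S^+=\{j:\alpha_j=\alpha\}$ are called *bull* regimes, and those in $S^-=S\setminus S^+$ *bear* regimes.

### 2.2. The wealth process and equilibrium strategy

If the amount $\pi(t,x,i)$ is held in the stock, wealth satisfies

$$
dX_s=r_{\epsilon_s}X_s\,ds+\pi(s,X_s,\epsilon_s)\,\sigma_{\epsilon_s}(\theta_{\epsilon_s}ds+dW_s).
$$

As in CGL, $\pi$ is admissible if this equation has a unique positive solution and $\pi/x$ is bounded. With $\tau=T-t$, the objective is

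$$
J^\pi(t,x,i)=\sum_jp_{ij}(\tau)\,(u^j)^{-1}\big(\mathbb E[u^j(X_T)\mid X_t=x,\epsilon_t=i,\epsilon_T=j]\big).\tag{2.1}
$$

Terms with $p_{ij}=0$ are omitted throughout.

**Definition 2.2.** An admissible $\pi$ is an equilibrium if

$$
\limsup_{h\downarrow0}\,(J^{\pi_h}-J^\pi)(t,x,i)/h\le0
$$

for all $t<T$, $x>0$, $i\in S$ and all admissible $\tilde\pi$. Here $\pi_h$ follows $\tilde\pi$ on $[t,t+h)$ and $\pi$ afterwards.

## 3. Verification theorem

Call $\pi$ *proportional* if $\pi(t,x,i)=xv_i(T-t)/\sigma_i$ with each $v_i$ continuous. Put $\psi_j(i,v)=r_i-r+\theta_iv-\alpha_jv^2/2$. Given the path of the chain, wealth is lognormal. Hence $J^\pi=xe^{r\tau}\sum_jp_{ij}C_{ij}$, where

$$
F_{ij}:=p_{ij}C_{ij}^{1-\alpha_j}=\mathbb E\Big[\exp\Big\{(1-\alpha_j)\int_0^\tau\psi_j\big(\epsilon_u,v_{\epsilon_u}(\tau-u)\big)du\Big\};\ \epsilon_\tau=j\ \Big|\ \epsilon_0=i\Big].\tag{3.1}
$$

We call the integral in (3.1) the *growth integral*. Its pathwise bounds are also bounds for $\log C_{ij}$. The backward equations are

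$$
p_{ij}'=\sum_lq_{il}p_{lj},\qquad F_{ij}'=(1-\alpha_j)\psi_j(i,v_i)F_{ij}+\sum_lq_{il}F_{lj}.\tag{3.2}
$$

**Theorem 3.1.** *Every market in $\mathcal M$ has exactly one proportional equilibrium. It is $v_i=\theta_iA_i$, where $A$ is the unique continuous solution of*

$$
A_i(\tau)=\frac{\sum_jp_{ij}(\tau)C_{ij}(\tau)}{\sum_j\alpha_jp_{ij}(\tau)C_{ij}(\tau)}\in[1/\beta,1/\alpha].\tag{3.3}
$$

*The function $A_i$ depends only on the regimes accessible from $i$.*

*Proof.* Fix a proportional $\pi$ and a deviation $\tilde\pi$. Let $\tilde v_s=\sigma_{\epsilon_s}\tilde\pi(s,X_s,\epsilon_s)/X_s$ and $\tilde X_s=e^{-r(s-t)}X_s/x$. By Itô's formula and (3.2), the process $\tilde X_s^{1-\alpha_j}F_{\epsilon_sj}(T-s)$ has, on $[t,t+h)$, the drift

$$
(1-\alpha_j)\tilde X_s^{1-\alpha_j}F_{\epsilon_sj}(T-s)\big[\psi_j(\epsilon_s,\tilde v_s)-\psi_j(\epsilon_s,v_{\epsilon_s}(T-s))\big].
$$

Since $\tilde v$ is bounded, the local martingale terms are martingales and $\tilde X_s^{1-\alpha_j}\to1$ in $L^1$ as $s\downarrow t$. A jump before $t+h$ has probability $O(h)$. Differentiating $p(F/p)^{1/(1-\alpha_j)}$ in $F$ therefore gives

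$$
J^{\pi_h}-J^\pi=xe^{r\tau}\,\mathbb E\int_t^{t+h}\sum_jp_{ij}(\tau)C_{ij}(\tau)\big[\psi_j(i,\tilde v_s)-\psi_j(i,v_i(\tau))\big]ds+o(h).
$$

Constant $\tilde v$ is admissible. So $\pi$ is an equilibrium exactly when $v_i(\tau)$ maximizes the concave quadratic $\sum_jp_{ij}C_{ij}\psi_j(i,\cdot)$, which is (3.3).

Regard (3.3) as a fixed-point equation in $C([0,T];[1/\beta,1/\alpha]^N)$. Replacing $A$ by $\tilde A$ changes each growth integral, and hence each $\log C_{ij}(\tau)$, by at most a constant times $\int_0^\tau|A-\tilde A|$. The ratio in (3.3) is Lipschitz in $(\log C_{ij})_j$, uniformly in $p$. The map is thus a contraction for an exponentially weighted supremum norm. The last assertion follows from uniqueness. ∎

From now on, $C_{ij}$ and $\hat J$ refer to this equilibrium. Along it,

$$
\psi_j=r_i-r+\kappa_i\,g_{\alpha_j}(A_i),\qquad g_a(A):=2A-aA^2.
$$

On $[1/\beta,1/\alpha]$, both $g_\alpha$ and $g_\beta$ are concave, $g_\alpha$ is positive and increasing, and $g_\beta$ is decreasing.

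**Remark 3.2.** Conditioning on $\epsilon_T=j$ changes the jump rates to $q_{il}p_{lj}/p_{ij}$. De Gennaro Aquino et al. (2025) make the analogous adjustment for diffusions. The ODEs (4.5) in the arXiv version of CGL keep the rates $q_{il}$. They amount to (3.3) with the *unconditional* certainty equivalent of $u^j$ in place of $C_{ij}$. We work with (2.1) as defined, but the two-regime examples below hold under both conventions.

## 4. The worst-case growth rate

### 4.1. The main theorem

Let $\mathcal V(\tau)$ be the infimum of $\hat J(T-\tau,x,i)/(xe^{r\tau})$ over all markets in $\mathcal M$ and all initial regimes. Put $\chi=(1-\alpha)^+$ and

$$
\underline a=\frac{m(2\beta-\alpha)}{\beta^2},\qquad \bar a=\rho+\frac M\alpha,\qquad b_0=\frac m\beta,\qquad \omega=(1-\chi)(\bar a-\underline a),
$$

$$
a(\kappa)=(1-\chi)\underline a+\frac{\chi\kappa}\alpha,\qquad b(\kappa)=\frac{\kappa(2\alpha-\beta)}{\alpha^2},\qquad \Delta=b_0-\min\{b(m),b(M)\}\ge0.
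$$

Then $b_0\le\underline a\le\bar a$, and

$$
e^{\underline a\tau}\le C_{ij}(\tau)\le e^{\bar a\tau}\qquad(j\in S^+).\tag{4.1}
$$

Finally, with $\bar y=\min\{1,1/\beta\}$, define

$$
\gamma_y=\min\big\{b_0-y\omega,\ \ ya(m)+(1-y)b(m),\ \ ya(M)+(1-y)b(M)\big\},\qquad \gamma=\max_{0\le y\le\bar y}\gamma_y.
$$

**Theorem 4.1.** *There is a constant $K$, depending only on $\alpha,\beta,\rho,m,M$, such that*

$$
\tfrac12\,e^{\gamma\tau-2\sqrt{\Delta\tau}}\ \le\ \mathcal V(\tau)\ \le\ Ke^{\gamma\tau}\qquad(\tau\ge1).
$$

*The lower bound holds for all $\tau>0$.*

The pathwise bounds implied by the two Merton fractions give only the rate $\gamma_0$. The improvement comes from (3.3): the investor can harm the bear outcomes only while the bull outcomes carry weight, and that weight leaves a trace in $\hat J$.

### 4.2. The lower bound

Fix a market and $y\in(0,\bar y)$. Put

$$
k=1/y-1>(\beta-1)^+,\qquad \Omega=(b_0-\gamma_y)/y,\qquad \phi(c)=(c^{-k}-1)/k.
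$$

The function $\phi$ is convex and decreasing, and $\phi(c)\ge-\log c$. With $c_{ij}=e^{-b_0\tau}C_{ij}$, define

$$
P_i^\pm=\sum_{j\in S^\pm}p_{ij},\qquad J_i^\pm=\sum_{j\in S^\pm}p_{ij}c_{ij},\qquad \xi_i=\frac{\alpha J_i^+}{\alpha J_i^++\beta J_i^-},
$$

$$
Z_i=\sum_{j\in S^-}p_{ij}\phi(c_{ij}),\qquad G_i=e^{((1-\chi)\underline a-b_0)\tau}\sum_{j\in S^+}p_{ij}C_{ij}^\chi .
$$

Equation (3.3) says that $A_i=\xi_i/\alpha+(1-\xi_i)/\beta$. From (4.1),

$$
P_i^+\le G_i\le J_i^+\le e^{\omega\tau}G_i.\tag{4.2}
$$

**Lemma 4.2.** *There are bounded functions $\delta_i,\nu_i$ with $\delta_i\le\Delta\xi_i$ and $k\delta_i-\nu_i\le\Omega$ such that, for $\tau>0$,*

$$
G_i'=\nu_iG_i+(QG)_i,\qquad Z_i'\le\delta_i(kZ_i+P_i^-)+(QZ)_i.
$$

*Proof.* Set

$$
\delta_i=b_0-(r_i-r)-\kappa_ig_\beta(A_i),\qquad \nu_i=(1-\chi)\underline a-b_0+\chi\big(r_i-r+\kappa_ig_\alpha(A_i)\big).
$$

Concavity of $g_\beta$ and $g_\alpha$, together with $\kappa_i\ge m$ and $\underline a\ge b_0$, gives

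$$
\delta_i\le\xi_i\,(b_0-b(\kappa_i)),\qquad \nu_i\ge\xi_i\,(a(\kappa_i)-b_0).
$$

By the definition of $\gamma_y$ and linearity in $\kappa$, we have $\Omega\ge\omega\ge0$ and

$$
\Omega\ge k(b_0-b(\kappa))+b_0-a(\kappa)\qquad(m\le\kappa\le M).
$$

The two bounds follow. The equation for $G$ is (3.2), because $p_{ij}C_{ij}^\chi$ equals $F_{ij}$ if $\alpha<1$ and $p_{ij}$ if $\alpha>1$.

For $j\in S^-$, the function $f_{ij}=p_{ij}c_{ij}^{1-\beta}$ solves $f_{ij}'=(\beta-1)\delta_if_{ij}+\sum_lq_{il}f_{lj}$. Moreover $p_{ij}\phi(c_{ij})=\Phi(p_{ij},f_{ij})$, where

$$
\Phi(p,f)=\frac pk\Big[(f/p)^{k/(\beta-1)}-1\Big],\qquad\Phi(0,0)=0.
$$

The exponent $k/(\beta-1)$ is negative or exceeds 1, so $\Phi$ is convex and homogeneous of degree one. Hence

$$
\nabla\Phi(p_{ij},f_{ij})\cdot(p_{lj},f_{lj})\le\Phi(p_{lj},f_{lj}),
$$

with equality for $l=i$. The chain rule yields

$$
\big(p_{ij}\phi(c_{ij})\big)'\le\delta_ip_{ij}c_{ij}^{-k}+\sum_lq_{il}\,p_{lj}\phi(c_{lj}).
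$$

If $p_{ij}\equiv0$, both sides vanish. Summing over $j\in S^-$ completes the proof. ∎

**Lemma 4.3.** *For every constant $w>0$,*

$$
Z_i\le H_i:=w\,e^{w+(\Omega+\Delta/w)\tau}\,G_i .
$$

*Proof.* We first show that

$$
\xi_iP_i^-\le\max\{Z_i,H_i\}/w.\tag{4.3}
$$

Assume $P_i^->0$ and let $\bar c_i=J_i^-/P_i^-$. Jensen's inequality gives

$$
Z_i\ge P_i^-\phi(\bar c_i).\tag{4.4}
$$

If $\bar c_i\le e^{-w}$, then $Z_i\ge wP_i^-$, and (4.3) holds. Otherwise, $\xi_i\le J_i^+/J_i^-$ and (4.2) give $\xi_iP_i^-\le e^{w+\omega\tau}G_i\le H_i/w$.

Lemma 4.2 also shows that $H_i'\ge(k\delta_i+\Delta/w)H_i+(QH)_i$. Thus $Y=Z-H$ satisfies

$$
Y_i'\le k\delta_iY_i+(\Delta/w)\max\{Y_i,0\}+(QY)_i,\qquad Y_i(0+)\le0.
$$

The off-diagonal entries of $Q$ are nonnegative. Gronwall's inequality, applied to $\sum_i\max\{Y_i,0\}$, gives $Y\le0$. ∎

**Proof of the lower bound in Theorem 4.1.** Put $\Lambda=y(\Omega+\Delta/w)\tau$ and $\eta=e^{-\Lambda-w}\le1$.

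If $P_i^-=0$ or $\bar c_i\ge\eta$, then $J_i^++J_i^-\ge\eta$ by (4.2). Otherwise $\phi(\bar c_i)\ge\phi(\eta)\ge we^{k\Lambda}$, and (4.4) and Lemma 4.3 give

$$
P_i^-we^{k\Lambda}\le we^{w+(k+1)\Lambda}G_i .
$$

So $G_i\ge\eta P_i^-$. Since also $G_i\ge P_i^+$, we get $J_i^+\ge\eta/2$. In both cases,

$$
\frac{\hat J}{xe^{r\tau}}=e^{b_0\tau}(J_i^++J_i^-)\ge\tfrac12\exp\big(\gamma_y\tau-w-\Delta\tau/w\big).
$$

Take the supremum over $w>0$ and $y\in(0,\bar y)$. ∎

### 4.3. The matching construction

The construction uses two absorbing regimes:

- a bull regime $+$, with interest rate $r+\rho$ and $\kappa_+=M$;
- a bear regime $-$, with interest rate $r$ and $\kappa_-=m$.

Their certainty equivalents are $e^{\bar a\tau}$ and $e^{b_0\tau}$.

A *clock* with parameters $(L,\kappa,p)$, where $0<p<1$, is a line of $n$ further bear regimes. Each has interest rate $r$ and coefficient $\kappa$, and is left at rate $n/L$. The last one leads to $+$ with probability $p$ and to $-$ otherwise. A clock with $L=0$ is an immediate move to $\pm$. Approximating a fixed delay by exponential stages is a standard device; see Carr (1998).

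Put $\mathsf A(z)=(1+z)/(\beta+\alpha z)$. The ODE in the next lemma is the static two-point equilibrium equation of Desmettre and Steffensen (2023) and Cheng et al. (2025), written for the odds $z$.

**Lemma 4.4.** *Fix $\tau>L$ and let*

$$
z_u'=\kappa D\,\mathsf A(z_u)^2z_u,\qquad z_0=\frac p{1-p}\,e^{(\bar a-b_0)(\tau-L)}.
$$

*Start in the first regime of the clock, with horizon $\tau$. As $n\to\infty$, the probabilities of ending in $+$ and $-$ tend to $p$ and $1-p$. The corresponding certainty equivalents tend to $C^+$ and $C^-$, where*

$$
\log C^+=\bar a(\tau-L)+\int_0^L\kappa g_\alpha(\mathsf A(z_u))\,du,\qquad
\log C^-=b_0(\tau-L)+\int_0^L\kappa g_\beta(\mathsf A(z_u))\,du.
$$

*Proof.* Assume $L>0$. Constants $K$ in this proof do not depend on $n$. The exit time $\zeta$ of the clock satisfies $\mathbb E|\zeta-L|\le L/\sqrt n$.

For $t<L$ let $A_t^n=A_{\epsilon_t}(\tau-t)$ and $A_t^*=\mathsf A(z_{L-t})$. Let $I_\pm(t)$ be the two expressions in the lemma with upper limit of integration $L-t$. Since $g_\alpha(A)-g_\beta(A)=DA^2$,

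$$
z_{L-t}=\frac p{1-p}\,e^{I_+(t)-I_-(t)}.
$$

Thus $A_t^*$ is the ratio (3.3) formed from the probabilities $p_+=p$, $p_-=1-p$ and the certainty equivalents $e^{I_\pm(t)}$.

Put

$$
e_t=\int_t^L|A_u^n-A_u^*|\,du+|\zeta-L|.
$$

Suppose $\zeta>t$ and the clock exits to $j\in\{+,-\}$. Then the growth integral for $j$ from time $t$ differs from $I_j(t)$ by at most $Ke_t$. Also $\mathbf 1_{\{\zeta>\tau\}}\le Ke_t$. By the Markov property, on $\{\zeta>t\}$,

$$
|p_{\epsilon_tj}(\tau-t)-p_j|+\big|F_{\epsilon_tj}(\tau-t)-p_je^{(1-\alpha_j)I_j(t)}\big|\le K\,\mathbb E[e_t\mid\mathcal F_t].\tag{4.5}
$$

The conditional probability of ending inside the clock obeys the same bound.

All certainty equivalents lie in a fixed compact subset of $(0,\infty)$. On the corresponding cone, $(p,F)\mapsto p(F/p)^{1/(1-\alpha_j)}$ is Lipschitz. So (3.3) gives

$$
\mathbb E|A_t^n-A_t^*|\le K\,\mathbb Ee_t+K\,\mathbb P(\zeta\le t).
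$$

Since $\int_0^L\mathbb P(\zeta\le t)\,dt\le\mathbb E|\zeta-L|$, Gronwall's inequality shows that $\mathbb Ee_0\to0$. Now apply (4.5) at $t=0$. ∎

**Proof of the upper bound in Theorem 4.1.** Put $R=\tau-1$. The symbols $\asymp$, $\lesssim$ and $O(1)$ involve constants independent of $\tau$. There are four steps.

**Step 1: Choice of parameters.** Consider the triangle with vertices $(b_0-\omega,b_0)$, $(a(m),b(m))$ and $(a(M),b(M))$. By the minimax theorem, it contains a point $(U,V)$ with $yU+(1-y)V\le\gamma$ for all $y\in[0,\bar y]$. Write

$$
U=s(b_0-\omega)+(1-s)a(\kappa),\qquad V=sb_0+(1-s)b(\kappa),
$$

with $s\in[0,1]$ and $\kappa\in[m,M]$. Put $\ell=(\beta-1)^+(\gamma-V)$. Taking $y=0$ and $y=\bar y$ gives

$$
V\le\gamma\le b_0,\qquad \ell\ge0,\qquad U-\ell\le\gamma.\tag{4.6}
$$

**Step 2: Two clocks.** Let $\mathsf z$ solve $\mathsf z'=D\mathsf A(\mathsf z)^2\mathsf z$ on $\mathbb R$ with $\mathsf z(0)=1$. Then $(\log\mathsf z)'\ge D/\beta^2$. Also $1/\alpha-\mathsf A(z)\le D/(\alpha^2z)$ and $\mathsf A(z)-1/\beta\le Dz/\beta^2$. Hence

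$$
\int_0^\infty\big(1/\alpha-\mathsf A(\mathsf z)\big)+\int_{-\infty}^0\big(\mathsf A(\mathsf z)-1/\beta\big)<\infty.\tag{4.7}
$$

The first clock has length $(1-s)R$ and coefficient $\kappa$. Choose its exit probability $p_1$ so that $z_u=\mathsf z(\kappa u)$. Then $p_1\le1/2$, and Lemma 4.4 and (4.7) give

$$
p_1\asymp e^{-(\bar a-b_0)sR},\qquad C_1^+\asymp e^{(s\bar a+(1-s)\kappa/\alpha)R},\qquad C_1^-\asymp e^{VR}.
$$

The second clock has length $R$ and coefficient $m$. Choose $p_2$ so that $z_u=\mathsf z(m(u-R))$. By (4.7), $\log z_0=-mDR/\beta^2+O(1)$, and $mD/\beta^2=\underline a-b_0$. So $p_2\le1/2$ and

$$
p_2\asymp e^{-(\underline a-b_0)R},\qquad C_2^+\asymp e^{\underline aR},\qquad C_2^-\asymp e^{b_0R}.\tag{4.8}
$$

**Step 3: The initial regime.** Add an initial regime that leads to the first clock, the second clock and the regime $-$, with probabilities proportional to

$$
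e^{-\ell R},\qquad e^{(\gamma-b_0)R},\qquad \mathbf 1_{\{\beta>1\}}.
$$

These numbers have sum in $[1,3]$. By Theorem 3.1, the new regime does not alter the equilibrium in the others.

Let its exit rate tend to infinity. By (3.1), its quantities $p_{ij}$ and $F_{ij}$ converge to the corresponding mixtures. Then let $n\to\infty$. In the limit only the terminal regimes $\pm$ contribute, and $\mathcal V(\tau)$ is at most the sum of their contributions.

**Step 4: The two contributions.** The probability of ending in $-$ is at least $1/2$. Its contribution is therefore $\asymp F^{1/(1-\beta)}$, where

$$
F\asymp e^{(-\ell+(1-\beta)V)R}+e^{(\gamma-\beta b_0)R}+\mathbf 1_{\{\beta>1\}}e^{(1-\beta)b_0R}.
$$

If $\beta>1$, the first term equals $e^{(1-\beta)\gamma R}$. If $\beta<1$, then (4.6) gives $F\lesssim e^{(1-\beta)\gamma R}$. In both cases the contribution is $\lesssim e^{\gamma R}$.

Let $P_1\asymp e^{-\ell R}p_1$ and $P_2\asymp e^{(\gamma-b_0)R}p_2$ be the probabilities of reaching $+$ through the two clocks. Step 2 and (4.6) give

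$$
P_1(C_1^+)^\chi\asymp e^{(U-\ell-(1-\chi)\underline a)R}\le e^{(\gamma-(1-\chi)\underline a)R}\asymp P_2(C_2^+)^\chi.\tag{4.9}
$$

The contribution of $+$ is

$$
(P_1+P_2)^{-\alpha/(1-\alpha)}\Big[P_1(C_1^+)^{1-\alpha}+P_2(C_2^+)^{1-\alpha}\Big]^{1/(1-\alpha)}.
$$

If $\alpha<1$, drop $P_1$ from the first factor and use (4.9) in the second. If $\alpha>1$, use (4.9) in the first factor and drop the first term of the second. Either way the contribution is $\lesssim P_2C_2^+\asymp e^{\gamma R}$. ∎

### 4.4. Explicit rates

**Corollary 4.5.** *Let $\rho=0$ and $m=0$. If $\beta\le2\alpha$, then $\hat J\ge xe^{r\tau}$ in every market. If $\beta>2\alpha$, then $\gamma<0$, and for $\alpha>1$*

$$
\gamma=-\frac{M(\beta-2\alpha)}{\alpha^2}\,\max\Big\{\frac\alpha{\beta-\alpha},\ 1-\frac1\beta\Big\}.
$$

*Proof.* If $\beta\le2\alpha$, then $g_\beta\ge0$ on $[1/\beta,1/\alpha]$, so every $C_{ij}\ge1$. If $\beta>2\alpha$, then $\gamma_0=b(M)<0$, and $\gamma_y\le-y\omega<0$ for $y>0$. For $\alpha>1$ we have $\gamma_y=\min\{-yM/\alpha,(1-y)b(M)\}$. These two lines cross at $y=(\beta-2\alpha)/(\beta-\alpha)$, and $y$ is restricted to $[0,1/\beta]$. ∎

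The first assertion is the power-utility form of the rule that betting twice the Kelly fraction cancels the excess growth rate; see MacLean, Thorp and Ziemba (2010).

The next corollary covers a Black–Scholes market in which only risk aversion switches. Let $J^*=\sup_\pi J^\pi$ be the value under commitment.

**Corollary 4.6.** *Let $\rho=0$ and $m=M=\kappa$. Then*

$$
\frac\gamma\kappa=\frac1\beta-\frac{D(D-1)^+}{\alpha^2\beta}-\frac{\min\{\alpha,1\}\min\{D,1\}\,D^2}{\alpha\beta^3}.\tag{4.10}
$$

*Moreover, with the supremum taken over markets and initial regimes,*

$$
\lim_{\tau\to\infty}\frac1\tau\log\sup\frac{J^*}{\hat J}=\max\Big\{\frac{\kappa D^2}{\alpha\beta^2},\ \frac\kappa\beta-\gamma\Big\}.
$$

*Proof.* Here $a(\kappa)=\bar a-\omega$ and

$$
\bar a-\underline a=\frac{\kappa D^2}{\alpha\beta^2},\qquad b_0-b(\kappa)=\frac{\kappa D^2}{\alpha^2\beta},\qquad \bar a-b(\kappa)=\frac{\kappa D}{\alpha^2}.
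$$

The decreasing and increasing lines in $\gamma_y$ cross at $y=D/\beta$. So the maximum is at $y=\min\{D,1\}/\beta$, which gives (4.10).

We have $\psi_j\le\kappa/\alpha_j$. By Itô's formula, $u^j(e^{-(r+\kappa/\alpha_j)s}X_s)\,p_{\epsilon_sj}(T-s)$ is therefore a supermartingale for every admissible strategy. Hence

$$
J^*\le xe^{r\tau}\big(P_i^+e^{\bar a\tau}+e^{b_0\tau}\big).
$$

Divide the first term by the bound $\hat J\ge xe^{r\tau}P_i^+e^{\underline a\tau}$, and the second by the lower bound of Theorem 4.1. This bounds the rate from above.

Conversely, the Merton fraction for $\beta$ gives $J^*\ge xe^{(r+b_0)\tau}$ in every market. Theorem 4.1 then yields the rate $b_0-\gamma$. Next, start directly in the second clock and let $n\to\infty$. By (4.8), $\hat J\asymp xe^{(r+b_0)\tau}$. The Merton fraction for $\alpha$ gives $J^*\gtrsim xe^{r\tau}p_2e^{\bar a\tau}$. This yields the rate $\bar a-\underline a$. ∎

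## 5. Special cases: two and three regimes

In this section every interest rate equals $r$, and $\beta>2\alpha>2$. Put $B=M(\beta-2\alpha)/\alpha^2$. Since $\beta>1$, bear regimes satisfy $C_{ij}\le F_{ij}^{-1/(\beta-1)}$.

**Proposition 5.1.** *Let regime 1 be bull and regime 2 bear, with*

$$
\kappa_1=M,\qquad\kappa_2=1/T,\qquad q_{12}=T^{-2},\qquad q_{21}=e^{-(1-1/\beta)BT}.
$$

*There is a constant $K$ such that, for large $T$,*

$$
\hat J(0,x,2)\le KT^K\,xe^{rT}e^{-(1-1/\beta)BT}.
$$

*The bound holds for the strategy of either convention in Remark 3.2, valued under either convention.*

If $\beta\ge2\alpha+1$, this is the rate of Corollary 4.5, so two regimes already attain it. For large $\sigma_2$, the market satisfies the bull and bear ordering conditions (5.1) of CGL.

*Proof.* We have $A_1(0)=1/\alpha$, $p_{12}\le1/T$ and $C_{11}\ge1$. As long as $A_1\ge2/\beta$, we have $g_\beta(A_1)\le0$ and so $C_{12}\le e$. Then (3.3) gives $1/A_1\le\alpha+eD/(T-1)$, which is less than $\beta/2$ for large $T$. By continuity this holds on all of $[0,T]$. Hence $Mg_\beta(A_1)\le-B+K/T$.

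Start in regime 2. The event of exactly two jumps, one in $[0,1]$ and one in $[T-1,T]$, has probability at least $q_{12}q_{21}/K$. On it the bear growth integral is at most $-BT+K$. Therefore

$$
C_{22}\le K(q_{12}q_{21})^{-1/(\beta-1)}e^{-BT}=KT^{2/(\beta-1)}q_{21}.
$$

The event of exactly one jump, occurring in $[T-1,T]$, has probability at least $q_{21}/K$. On it the bull growth integral is bounded, so $F_{21}\ge q_{21}/K$. Since $p_{21}\le q_{21}T$, we get $p_{21}C_{21}\le KT^{\alpha/(\alpha-1)}q_{21}$.

The pathwise bounds and the bound on $C_{22}$ also hold for unconditional certainty equivalents. The unconditional $C_{21}$ is bounded, as the event of no jump shows. ∎

The loss does not require the market to change with the horizon.

**Proposition 5.2.** *Let the chain move $1\to2\to3$, each step at rate $\lambda$, with regime 3 absorbing. Let regime 2 be bull with $\kappa_2=M$, and let regimes 1 and 3 be bear with $\kappa_1=\kappa_3=0$. For each sufficiently small $\lambda>0$ there is a constant $K$ such that*

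$$
\hat J(0,x,1)\le KT^{\alpha/(\alpha-1)}e^{-\lambda T}\,xe^{rT}\qquad(T\ge2).
$$

*Proof.* Fix $A_0\in(2/\beta,1/\alpha)$, put $B_0=-Mg_\beta(A_0)>0$, and take $\lambda\le B_0/8$. Suppose $A_2\ge A_0$ on $[0,\tau]$.

Start in regime 2. Given a jump before $\tau$, it falls after $\tau/2$ with probability at least $e^{-\lambda\tau}/2$. As $\beta>2$, this gives $C_{23}\le2e^{(\lambda-B_0/2)\tau}$. Also $p_{23}\le\lambda\tau$ and $p_{22}C_{22}\ge e^{-\lambda\tau}$. Thus

$$
\frac1{A_2(\tau)}\le\alpha+D\,\frac{p_{23}C_{23}}{p_{22}C_{22}}\le\alpha+2D\lambda\tau e^{-B_0\tau/4}\le\alpha+\frac{3D\lambda}{B_0}.
$$

For small $\lambda$ the right side is less than $1/A_0$. By continuity, $A_2>A_0$ for all $\tau$.

Now start in regime 1, and bound the three terms of $\hat J$.

- We have $p_{11}C_{11}=e^{-\lambda T}$.
- We have $p_{12}=\lambda Te^{-\lambda T}$. Given $\epsilon_T=2$, the jump time is uniform, so $C_{12}\le T^{1/(\alpha-1)}e^{M/\alpha}$.
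- Jumps in $[0,1]$ and $[T-1,T]$ have probability at least $\lambda^2e^{-\lambda T}$. So $C_{13}\le Ke^{(\lambda-B_0)T}\le Ke^{-\lambda T}$. ∎

## 6. Economic analysis and numerical examples

### 6.1. The effect of information

Consider a Black–Scholes market, and suppose that the regime is never observed after time 0. Every self then uses the same law $(p_j)$ for $\epsilon_T$, which is the model of Desmettre and Steffensen (2023). In that model, (3.3) gives

$$
\Big(\sum_jp_jC_j\Big)'=\kappa\sum_jp_jC_j\,(2A-\alpha_jA^2)=\kappa A\sum_jp_jC_j.
$$

The equilibrium value thus grows at an excess rate of at least $\kappa/\beta$. By (4.10), observing the regime lowers this guarantee for every pair $\alpha<\beta$.

The two-regime example shows the mechanism. For $\beta>1$, the bear certainty equivalent is governed by its worst paths. These are rare visits to the bull regime, during which a later self invests too much for the bear utility. The bull certainty equivalent gains little from such investment, because many of the paths that end in the bull regime arrive there late.

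### 6.2. Numerical examples

Take $\alpha=2$ in a Black–Scholes market. Formula (4.10) is positive for $2<\beta\le3$. For $\beta\ge3$ it becomes

$$
\gamma=-\frac{\kappa(\beta-1)(\beta^3-4\beta^2-8)}{4\beta^3},
$$

which changes sign at $\beta_*\in(4.41,4.42)$. For $\beta<\beta_*$, the equilibrium beats the bond beyond a horizon that does not depend on the chain. For $\beta>\beta_*$, it can be worth an arbitrarily small fraction of the bond.

Both regimes in the numerical study of CGL have Sharpe ratio $0.4$, so $\kappa=0.08$. Their other parameters give $\alpha=2$, $\beta=3$, $r=0.01$ and $\rho=0.04$. Theorem 4.1 then guarantees the long-run rate $r+\gamma\approx3.17\%$, whatever the generator.

Now keep $\kappa=0.08$ and $\alpha=2$, but take equal interest rates, $\beta=10$, $T=40$ and $q_{12}=q_{21}=10^{-3}$. The following bounds hold under both conventions of Remark 3.2.

Since $C_{11}\ge C_{12}$ and $p_{12}\le0.04$, we have $1/A_1\le2.32$, and so $g_\beta(A_1)\le-0.99$. Always $g_\beta\le0.1$. The two-jump event in the proof of Proposition 5.1 has probability $10^{-6}e^{-0.04}$. Therefore

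$$
C_{22}\le(10^6e^{0.04})^{1/9}\,e^{0.08(0.2-38\cdot0.99)}<0.24,\qquad p_{21}C_{21}\le0.04\,e^{1.6}<0.2.
$$

An investor starting in the bear regime has a 96% chance of never seeing a switch. Yet she values the equilibrium at less than $0.44$ times the bond. Committing to the Merton fraction for $\beta$ would give her more than $1.37$ times the bond.

## 7. Conclusion

For two levels of power risk aversion, $\gamma$ is the exact worst-case excess growth rate of the proportional equilibrium over all finite regime-switching markets with given coefficient bounds. This rate can be negative, so lying between two Merton fractions does not ensure that the equilibrium is worth as much as the bond. The two bounds in Theorem 4.1 differ by a factor $e^{O(\sqrt\tau)}$. We have not determined the exact subexponential correction, the rate for three or more levels of risk aversion, or whether other, non-proportional equilibria exist.
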